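# Counting Solutions in Model RB: Exact Phase Transitions by Comparison with Unary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model RB is a random constraint satisfaction model with $n$ variables, constraints of arity $k\ge2$ and domains of size $d=n^\alpha$. Yin and Huang located the phase transition for the property of having at least $d^{n/t}$ solutions, assuming $\alpha>1/k$ and a restriction on tightness. We give a short proof of their theorem that uses no second moment. By Jensen's inequality, each constraint may be replaced by a unary constraint on one of its variables, and then the solutions can be counted one variable at a time. The proof needs neither assumption: it works for every fixed $\alpha>0$ and every fixed tightness $0<p<1$. Separately, we reprove that for $\alpha>1/k$, below the satisfiability threshold, the number of solutions is asymptotic to its expectation with high probability.

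## Introduction

The expected number of solutions of a random constraint satisfaction problem (CSP) is usually easy to compute, and it bounds the phase transition from one side. The difficulty is to show that a typical instance has about as many solutions as the expectation predicts. Xu and Li (2000) introduced Model RB and proved that its satisfiability threshold is the predicted one, provided that $\alpha>1/k$ and that the critical tightness is at most $1-1/k$. Yin and Huang (2011; see also Huang, Yin and Xu 2011) turned to the problem #CSP($\ge d^{n/t}$), which asks whether an instance has at least $d^{n/t}$ solutions. Their main theorem gives its exact threshold under the hypotheses of Xu and Li.

Both papers rest on the second moment of the number $X$ of solutions. One sums over pairs of assignments according to their similarity, expands the summand asymptotically, and locates its maximum by a second-derivative computation. The terms near the maximum are then evaluated separately for $\alpha<1$, $\alpha=1$ and $\alpha>1$. The shortest complete proof of the counting theorem that we know from the literature is this computation followed by Chebyshev's inequality. (Inequality (7) of Yin and Huang bounds $\Pr[X\ge\theta]$ from below by a quantity independent of $\theta$, so it cannot hold in general. The Chebyshev argument of their Theorem 3 repairs this step.)

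Fan, Shen and Xu (2012) extended the satisfiability result to a wider family of models. Liu, Xu and Zhou (2020) refined the second moment computation to cover $\alpha>1/(2k-1)$ and $kp\ge-\ln(1-p)$. They showed that the second moment of $X$ cannot give the threshold beyond these conditions, and asked whether an exact transition persists for smaller domains.

Our proof of the counting theorem never considers pairs of assignments. We give each constraint to one of its variables $x$, and replace the condition $R(x_{i_1},\dots,x_{i_k})$ by the unary condition $R(x,\dots,x)$. Jensen's inequality shows that this can only spread out the distribution of the number of solutions. Hall's theorem lets us share the constraints almost evenly among the variables. In the resulting instance the variables do not interact, so it remains only to count the permitted values of a single variable. Neither hypothesis of Xu and Li is used, and so the question of Liu, Xu and Zhou is answered as well.

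The ingredients have precedents. Comparing two random models by changing one piece of randomness at a time is the idea of McDiarmid's (1981) percolation comparison. Hoeffding (1963) used Jensen's inequality in a similar way to compare sampling with and without replacement. Unary constraints are compared with random constraints, in the opposite direction, in sharp threshold arguments such as those of Hatami and Molloy (2008). The even sharing is a known load balancing fact: the criterion goes back to Hakimi (1965), and Sanders, Egner and Korst (2000) prove a sharper bound. We include a proof of the weak form that we need. What we believe to be new is the reduction of Model RB to a unary instance.

## Preliminary

A CSP instance has variables $x_1,\dots,x_n$ with values in $D=\{1,\dots,d\}$. A *constraint* consists of a *scope*, which is a list of $k$ distinct variables, and a *relation* $R\subseteq D^k$. An assignment satisfies the constraint if its restriction to the scope lies in $R$. A *solution* is an assignment that satisfies every constraint.

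**Definition 1** (Model RB, Xu and Li 2000) *Fix an integer $k\ge2$ and constants $\alpha>0$, $r>0$ and $0<p<1$. A random instance has domain size $d=n^\alpha$ and $m=rn\ln n$ constraints. Each scope consists of $k$ distinct variables chosen uniformly at random. Each relation is a uniformly random subset of $D^k$ of size $(1-p)d^k$. All these choices are independent.*

We write $q=1-p$, and $X$ for the number of solutions. As usual, $d$, $m$ and $pd^k$ are treated as integers. Rounding them down does not affect the arguments.

**Definition 2** (Unary instance) *Suppose that each constraint has an* owner*, which is one of the variables in its scope. The* unary version *of a constraint with relation $R$ and owner $x$ is the condition $(x,\dots,x)\in R$. The* unary instance *consists of the unary versions of all the constraints, and $Y$ denotes its number of solutions.*

Besides the inequalities of Markov and Jensen, the proof of the phase transition uses two textbook facts. The first is Hall's theorem: a bipartite graph has a matching covering its left side if every set $F$ of left vertices has at least $|F|$ neighbours. The second is Chernoff's bound (Mitzenmacher and Upfal 2005, Chapter 4): for a binomial random variable $B$,

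$$\Pr[B\ge u]\le(\lambda e^{1-\lambda})^u\quad\text{if }0<\lambda<1\text{ and }E(B)\le\lambda u, \tag{1}$$

$$\Pr[B\le E(B)/2]\le e^{-E(B)/8}. \tag{2}$$

## Phase transitions of #CSP($\ge d^{n/t}$)

The following is Theorem 1 of (Yin and Huang 2011), without its hypotheses $\alpha>1/k$ and $ke^{-\alpha/r}\ge1$.

**Theorem 1** *Fix $k\ge2$, $\alpha>0$, $r>0$, $0<p<1$ and $t>1$, and let $p_{cr}=1-e^{-\frac{\alpha}{r}(1-\frac1t)}$. Then*

$$\lim_{n\to\infty}\Pr[X\ge d^{n/t}]=1\quad\text{when }p<p_{cr}, \tag{3}$$

$$\lim_{n\to\infty}\Pr[X\ge d^{n/t}]=0\quad\text{when }p>p_{cr}. \tag{4}$$

*Proof.* Put $N=d^{n/t}=n^{(\alpha/t)n}$. We have

$$E(X)=d^nq^m=n^{(\alpha+r\ln q)n}. \tag{5}$$

If $p>p_{cr}$, then $\alpha+r\ln q<\alpha/t$, and Markov's inequality gives (4).

Now let $p<p_{cr}$, so that $\alpha+r\ln q>\alpha/t$. Choose a constant $\rho>r$ with

$$\alpha+\rho\ln q>\alpha/t, \tag{6}$$

and put $L=\lceil\rho\ln n\rceil$. We prove (3) in three steps.

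**(a) Comparison.** *For any fixed scopes and owners, and any convex function $f$,*

$$E f(X)\le E f(Y). \tag{7}$$

We replace the constraints by their unary versions one at a time. Consider one replacement, of a constraint with relation $R$, and condition on all the other relations. Let $A_v$ be the set of assignments that satisfy all the other constraints, in their current form, and give the owner the value $v$. The sums below run over those $v$ for which $A_v$ is nonempty.

Independently of $R$, choose a uniformly random member of each $A_v$, and let $\tau_v\in D^k$ be its restriction to the scope. The numbers of solutions before and after the replacement are

$$Z=E_\tau\sum_v|A_v|\,\mathbf 1[\tau_v\in R],\qquad Z'=\sum_v|A_v|\,\mathbf 1[(v,\dots,v)\in R].$$

The tuples $\tau_v$ are always distinct, because they differ in the owner's coordinate. Hence, for each outcome of $\tau$, some permutation of the set $D^k$ sends every $\tau_v$ to $(v,\dots,v)$. The distribution of $R$ is invariant under all permutations of $D^k$. Using Jensen's inequality and then this symmetry, we obtain

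$$E_Rf(Z)\le E_\tau E_R\,f\Big(\sum_v|A_v|\,\mathbf 1[\tau_v\in R]\Big)=E_Rf(Z').$$

Averaging over the other relations and making all $m$ replacements gives (7).

**(b) Choice of owners.** *With probability tending to 1, the scopes admit a choice of owners in which no variable owns more than $L$ constraints.*

For a set $V$ of variables, let $c(V)$ be the number of constraints whose scope lies in $V$. Take $L$ copies of each variable, and join each constraint to all copies of the variables in its scope. By Hall's theorem, the required owners exist if

$$c(V)\le L|V|\quad\text{for every }V. \tag{8}$$

Let $|V|=j\ge1$ and put $\lambda=rj/(\rho n)<1$. Then $c(V)$ is binomial with mean at most $m(j/n)^2\le\lambda Lj$. The number $\lambda e^{1-\lambda}$ is at most $ej/n$. Since it increases with $\lambda$ on $[0,1]$, it is also at most the constant $\theta=(r/\rho)e^{1-r/\rho}<1$. By (1) and $\binom nj\le(en/j)^j$, the probability that (8) fails is at most

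$$\sum_{j=1}^n\Big(\frac{en}{j}\Big)^j\Big(\frac{ej}{n}\,\theta^{L-1}\Big)^j=\sum_{j=1}^n\big(e^2\theta^{L-1}\big)^j.$$

This tends to 0 because $L\to\infty$.

**(c) Counting.** Fix scopes and owners as in (b). They do not depend on the relations, which remain independent and uniform. We have $Y=Y_1\cdots Y_n$, where $Y_i$ is the number of values $v$ such that $(v,\dots,v)$ lies in every relation owned by $x_i$.

Reveal these memberships for $v=1,\dots,d$ in turn. Whatever has been revealed so far, the next tuple lies in a given relation with probability at least $(qd^k-d)/d^k\ge q-1/d$, independently for different relations. So, for large $n$, each $Y_i$ stochastically dominates a binomial variable with $d$ trials and mean

$$M=d\,(q-1/d)^L=n^{\alpha+\rho\ln q+o(1)}.$$

By (6), for large $n$ we have $M/2\ge2n^{\alpha/t}$, and hence $(M/2)^n\ge2N$. Applying (2) to each variable gives $\Pr[Y<2N]\le ne^{-M/8}$. Finally, take $f(z)=\max(0,\,2-z/N)$ in (7):

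$$\Pr[X<N]\le Ef(X)\le Ef(Y)\le2\Pr[Y<2N]\le2ne^{-M/8}\to0.$$

This bound is the same for all scopes satisfying (8), so together with (b) it proves (3). □

The proof explains the location of the threshold. Each variable owns about $r\ln n$ constraints, and each of them keeps a fraction $q$ of its values. About $n^{\alpha+r\ln q}$ values remain, and the transition occurs when this number equals $d^{1/t}$. The same statement can be made with the constraint density as the control parameter.

**Theorem 2** *Fix $k\ge2$, $\alpha>0$, $r>0$, $0<p<1$ and $t>1$, and let $r_{cr}=-\alpha(1-\frac1t)/\ln(1-p)$. Then $\Pr[X\ge d^{n/t}]$ tends to 1 when $r<r_{cr}$, and to 0 when $r>r_{cr}$.*

*Proof.* The conditions $r<r_{cr}$ and $r>r_{cr}$ are equivalent to $p<p_{cr}$ and $p>p_{cr}$ respectively. □

The satisfiability threshold also follows. If $\alpha+r\ln q>0$, then Theorem 1 with a large enough $t$ gives $\Pr[X\ge1]\to1$. If $\alpha+r\ln q<0$, then (5) gives $\Pr[X\ge1]\to0$. Thus Model RB has its satisfiability threshold at $r=-\alpha/\ln(1-p)$ for all fixed $k\ge2$, $\alpha>0$ and $0<p<1$. This answers the question of Liu, Xu and Zhou (2020).

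## On Estimating the Number of Solutions

The approximate algorithm of Yin and Huang returns $E(X)$ as its estimate of $X$, and their Theorem 3 justifies this choice. That finer statement is not needed for the phase transition, and for it we do use a second moment, as Xu and Li (2000) did. Conditioning on (8) shortens the computation and removes the hypothesis $k\ge 1/(1-p)$.

**Theorem 3** *Fix $k\ge2$, $\alpha>1/k$, $0<p<1$ and $0<r<-\alpha/\ln(1-p)$. For every fixed $\delta>0$,*

$$\lim_{n\to\infty}\Pr\big[(1-\delta)E(X)<X<(1+\delta)E(X)\big]=1.$$

*Proof.* Choose $\rho>r$ with $\alpha+\rho\ln q>0$, put $L=\lceil\rho\ln n\rceil$, and let $G$ be the event (8). Step (b) used only $\rho>r$, so $\Pr[G]\to1$.

Given any scopes, $X$ has mean $\mu=d^nq^m$. Two distinct tuples both lie in a random relation with probability at most $q^2$. So two assignments that agree exactly on $V$ are both solutions with conditional probability at most $q^{2m-c(V)}$. Chebyshev's inequality, applied given the scopes, yields

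$$\Pr[\,|X-\mu|\ge\delta\mu\,]\le1-\Pr[G]+\delta^{-2}\sum_{j=1}^n\pi_jw_j.$$

Here $\pi_j$ is the probability that two independent uniform assignments agree on exactly $j$ variables, and $w_j=E[(q^{-c(V)}-1)\mathbf 1_G]$ for any $V$ of size $j$. Put $s=j/n$. Since $c(V)$ is binomial with mean at most $ms^k$, and is at most $Lj$ on $G$,

$$w_j\le\min\{e^{ms^k/q}-1,\ q^{-Lj}\},\qquad \pi_j\le\binom nj d^{-j}\le\Big(\frac e{sd}\Big)^j.$$

Fix $\beta$ with $1/k<\beta<\alpha$.

- The terms with $s\le n^{-\beta}$ sum to at most $\exp(mn^{-k\beta}/q)-1$, which tends to 0.
- If $n^{-\beta}<s\le1/\ln n$, then $ms^k\le rj$, so $\pi_jw_j\le(e^{1+r/q}n^{\beta-\alpha})^j$.
- If $s>1/\ln n$, then $\pi_jw_j\le\big(e\ln n/(dq^L)\big)^j$, where $dq^L=n^{\alpha+\rho\ln q+o(1)}$.

The last two ranges are bounded by geometric series that start at $j=1$ and whose ratios tend to 0. Hence the whole sum tends to 0. □

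## Conclusion

We have proved the exact phase transition of #CSP($\ge d^{n/t}$) in Model RB by comparing a random instance with a unary one, whose solutions form a product set. The proof covers all fixed $k\ge2$, $\alpha>0$, $r>0$, $0<p<1$ and $t>1$ off the critical point, including parameters for which the second moment of $X$ fails to give the threshold. The finer estimate $X\sim E(X)$ is proved here only for $\alpha>1/k$. The comparison (7) holds for arbitrary scopes, and uses only the independence and permutation invariance of the relations. It may therefore be useful for CSPs with random relations on other constraint hypergraphs.
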